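# Optimal Reconstruction of Darcy Flow from Sparse Observations: Algorithm and Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the solution of a PDE from randomly placed readings of its coefficient is a standard task for generative PDE solvers. We determine the best possible accuracy for this task on Darcy flow, in every dimension $d\ge2$. For media taking two values $\alpha<\beta$ on $m$ pixels and observed by $n=m^\gamma$ sensors, the minimax $L^2$ error as $m\to\infty$ has exact order $\rho^{1/(1-\gamma)}$, where $\rho=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. For $s$-Hölder coefficients, the minimax error is $n^{-\min\{4s,\,s+1\}/d}$ up to logarithms. This exponent is up to four times the one guaranteed by interpolating the coefficient and solving the equation. The optimal estimators use chance clusters of sensors to measure the effect of structure that cannot itself be reconstructed. A posterior sample attains both rates under every prior. An output with zero observation loss and zero PDE residual can miss both.

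## 1. Introduction

In many applications of partial differential equations (PDEs), the coefficient of the equation is known only at scattered points. The *sparse forward problem* asks for the whole solution given these readings. Its standard test case is Darcy flow, with a two-valued permeability and randomly chosen sensors (Huang et al., 2024).

Generative models approach this problem by learning the joint law of coefficient and solution and steering the sampler toward the data. Zhang and Zhao (2026) do so with guided flow matching in FM4PDE. Their theory bounds a guidance loss, the sum of a sensor misfit and a PDE residual. Their experiments report the distance to the true solution, which the theory does not control.

This leaves three questions open. How small can that distance be for any method? Does a small guidance loss make it small? Is anything gained by sampling a coefficient instead of estimating it? We answer all three for Darcy flow.

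### 1.1 Related Works

**Generative Models for PDE Solving.** DiffusionPDE (Huang et al., 2024) and FM4PDE use observation and residual guidance. Zhou et al. (2026) compare diffusion models with deterministic regression, and Rowbottom et al. (2026) study sensor placement. Posterior sampling is known to be nearly optimal for its prior (Jalal et al., 2021), but that principle does not say what the optimal error is. Darcy minimax theory has concentrated on the inverse problem with noisy readings of the solution; see Liu et al. (2026) and the references there.

**Recovery from Point Samples.** Heinrich (2006) found the randomized complexity of elliptic problems with known coefficients and a sampled right-hand side, which is a linear problem. Krieg et al. (2022) give optimal rates for recovering a function from independent uniform samples. Combining such recovery with the usual stability estimate gives the rate $n^{-s/d}$, up to logarithms, for $s$-Hölder coefficients. For arbitrary two-phase media it gives nothing when $n=o(m)$. To our knowledge, the minimax error was not known in either case.

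**Nonlinear Functionals and Composites.** We build on several earlier ideas.

- Higher-order U-statistics with hyperbolic truncation are due to Robins et al. (2008). Differences of close pairs in a random design are used by Shen et al. (2020).
- Kong and Valiant (2018) combine chain U-statistics with a polynomial approximation of an inverse to estimate explained variance from sublinear samples. Algorithm 1 follows the same plan.
- Lower bounds through moment matching and rare collisions appear in Raskhodnikova et al. (2009) and Wu and Yang (2019).
- Expansions about a reference medium, lamination formulas, and bounds from multipoint correlations are classical in the theory of composites (Milton, 2002).

### 1.2 Contributions

Let $\mathcal R_n$ denote the minimax root-mean-square $L^2$ error with $n$ independent uniform sensors.

(i) **Two-phase media.** With $m$ pixels and $n=\lfloor m^\gamma\rfloor$, $0<\gamma<1$,
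$$c\,\rho^{1/(1-\gamma)}\le\liminf_{m\to\infty}\mathcal R_n\le\limsup_{m\to\infty}\mathcal R_n\le C\rho^{1/(1-\gamma)},$$
where $c,C$ do not depend on $\gamma$ (Theorem 4). No smoothness, periodicity or stationarity is assumed.

(ii) **Hölder media.** For every $s>0$, $\mathcal R_n=n^{-\min\{4s,s+1\}/d}$ up to logarithms (Theorem 6). The regime changes at $s=1/3$ in every dimension.

(iii) **Generative samplers.** Posterior sampling attains these rates. Zero guidance loss allows a constant error in case (i) and an error $n^{-s/d}$ in case (ii). Solving the PDE with the posterior mean coefficient can give a constant error and an error $n^{-2s/d}$, respectively (Theorem 7).

### 1.3 Paper Organization

Section 2 formulates the problem and the estimators. Section 3 states the theorems, proves the upper bounds, and analyzes generative samplers. Section 4 discusses consequences for guidance, and Section 5 concludes. The minimax lower bounds are proved in Appendix A.

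## 2. Methodology

### 2.1 Preliminaries: The Sparse Forward Problem

Let $\Omega=(0,1)^d$, $d\ge2$, and $0<\alpha<\beta$. For measurable $a:\Omega\to[\alpha,\beta]$, let $u=G(a)\in H^1_0(\Omega)$ solve
$$-\nabla\cdot(a\nabla u)=1 .$$
The data are $(o_i,a(o_i))_{i\le n}$, with $o_i$ independent and uniform on $\Omega$. Write $\|\cdot\|$ for the $L^2$ norm. For a class $\mathcal A$ of coefficients, define
$$\mathcal R_n(\mathcal A)=\inf_{\tilde u}\sup_{a\in\mathcal A}\big(\mathbb E\|\tilde u-G(a)\|^2\big)^{1/2},$$
where the infimum runs over all estimators, possibly randomized. Put
$$a_0=\frac{\alpha+\beta}2,\qquad \vartheta=\frac{\beta-\alpha}{\beta+\alpha},\qquad \rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad h=n^{-1/d}.$$

**Coefficient Classes.** The class $\mathcal B_m$ consists of all $\{\alpha,\beta\}$-valued functions that are constant on each pixel of a uniform grid with $m$ pixels. The class $\mathcal H_s$ consists of all $a$ with $\alpha\le a\le\beta$ and $\|a-a_0\|_{C^s(\bar\Omega)}\le B$, for a fixed $B>0$. For integer $s$, $C^s$ means $C^{s-1,1}$.

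**Basic Identities.** Let $\Pi$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$. The difference $w=G(a)-G(b)$ satisfies
$$\int a\nabla w\cdot\nabla\psi=-\int(a-b)\nabla G(b)\cdot\nabla\psi\qquad\text{for all }\psi\in H^1_0(\Omega).$$
Hence
$$\alpha\|\nabla w\|\le\big\|\Pi\big((a-b)\nabla G(b)\big)\big\|\le\beta\|\nabla w\|.\tag{1}$$
Expanding $\int a|\nabla w|^2$ and using the two equations gives
$$\int w=-\int(a-b)|\nabla G(b)|^2+\int a|\nabla w|^2.\tag{2}$$
We also use the Poisson kernel expansion
$$\frac1{1-\vartheta\cos t}=\frac{1}{\sqrt{1-\vartheta^2}}\Big(1+2\sum_{j\ge1}\rho^j\cos jt\Big).\tag{3}$$

### 2.2 Solving PDEs with Sensor Clusters

**Algorithm Overview.** We expand $G(a)$ about a pilot coefficient $b$. The term of order $j$ is a $j$-fold integral of $e=a-b$, and we estimate it by averaging over $j$-tuples of sensors. The kernels are singular, so tuples of nearby sensors receive large weights.

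**Reflection.** Extend coefficients evenly in each variable to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$, equipped with normalized measure. Extend solutions and sources oddly. The equation then holds on $\mathbb T$. Giving each coordinate of each sensor a random sign makes the sensors uniform on $\mathbb T$. The estimators are built on $\mathbb T$ in the orthonormal sine basis
$$\phi_\nu(x)=2^{d/2}\prod_i\sin(\pi\nu_ix_i),\qquad\nu\in\{1,2,\dots\}^d .$$

**Expansion.** Let $\hat u=G(b)$ and $p=\nabla\hat u$. For a vector field $F$, let $\Gamma F=\nabla w$, where $-\nabla\cdot(b\nabla w)=\nabla\cdot F$ on $\mathbb T$. The operator $\Gamma$ is symmetric on $L^2$, with norm at most $1/\alpha$.

For $\phi$ in the span of the $\phi_\nu$, let $g=-\nabla v$, where $-\nabla\cdot(b\nabla v)=\phi$. Subtracting the equations for $u$ and $\hat u$ gives
$$\nabla u=p+\Gamma(e\nabla u),\qquad\langle u-\hat u,\phi\rangle=\langle g,e\nabla u\rangle.\tag{4}$$
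If $\phi$ contains only frequencies $|\nu|\ge\Lambda$, the energy estimate gives
$$\|g\|\le C\|\phi\|/\Lambda.\tag{5}$$

Let $S$ be averaging over balls of a small radius $\delta$. The operator $K=S\Gamma S$ has a bounded matrix kernel $K(x,y)$. Define $T_j=\langle g,e(Ke)^{j-1}p\rangle$. This is the integral over $\mathbb T^j$ of
$$\Phi_j(x_1,\dots,x_j)=e(x_1)\cdots e(x_j)\;g(x_1)\cdot K(x_1,x_2)\cdots K(x_{j-1},x_j)\,p(x_j).$$

Given disjoint groups of sensors and a function $\Phi$ of $j$ points, let $U(\Phi)$ be the average of $\Phi(x_1,\dots,x_j)$ over all choices of $x_i$ in group $i$. Since $K,p,g$ are determined by the pilot and $\phi$, the average $U(\Phi_j)$ is computable from the data.

> **Algorithm 1 (two-phase media, order $k$).**
> 1. Set $b=a_0$ and $\delta=m^{-1/d}/\log m$. Form $k$ groups of $\lfloor n/k\rfloor$ sensors.
> 2. Let $Q(x)=\sum_{j=1}^kc_jx^{j-1}$ be the polynomial for which $Q(\vartheta\cos t)$ is the series (3) truncated after frequency $k-1$.
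> 3. For $|\nu|\le\log m$, compute $z_\nu=\sum_jc_jU(\Phi_j)$ with $\phi=\phi_\nu$.
> 4. Return $\tilde u=\hat u+\sum_\nu z_\nu\phi_\nu$.

**Difference Form.** For Hölder media, nearby sensors give nearly equal readings. We exploit this by rewriting the first three terms with $D_{xy}=e(y)-e(x)$. Define
$$\begin{aligned}
\Psi_1(x)&=\big[e\,g\cdot p+\tfrac12e^2(g\cdot Kp+Kg\cdot p)+e^3\,Kg\cdot Kp\big](x),\\
\Psi_2(x,y)&=-\tfrac12D_{xy}^2\;g(x)\cdot K(x,y)p(y)\\
&\quad+e(x)^2D_{xy}\big[(Kg)(x)\cdot K(x,y)p(y)+(Kp)(x)\cdot K(x,y)g(y)\big],\\
\Psi_3(x,y,z)&=e(x)D_{xy}D_{xz}\;K(x,y)g(y)\cdot K(x,z)p(z).
\end{aligned}$$
Then
$$T_1+T_2+T_3=\int\Psi_1+\iint\Psi_2+\iiint\Psi_3.\tag{6}$$
For $T_2$, this follows from $2e(x)e(y)=e(x)^2+e(y)^2-D_{xy}^2$. For $T_3=\int e\,K(eg)\cdot K(ep)$, substitute in both factors the identity
$$K(eF)(x)=e(x)(KF)(x)+\int D_{xy}K(x,y)F(y)\,dy .$$

Put $\ell(z)=\min\{|z|,h\}$. At frequency scale $\Lambda$ we discard clusters that are too rare to be useful:
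$$\Psi_1^\Lambda=\Psi_1,\qquad\Psi_2^\Lambda=\Psi_2\mathbf 1\{\ell(x-y)\ge h^2\Lambda\},\qquad\Psi_3^\Lambda=\Psi_3\mathbf 1\{\ell(x-y)\ell(x-z)\ge h^3\Lambda\}.$$

> **Algorithm 2 (Hölder media).**
> 1. Form groups $0,1,2,3$ of $\lfloor n/4\rfloor$ sensors. If some point of $\Omega$ is farther than $h\log n$ from group $0$, return $0$.
> 2. Choose measurably any $b\in\mathcal H_s$ that matches the readings of group $0$. Set $\delta=h^4$.
> 3. For $\Lambda=1,2,4,\ldots$ with $\Lambda\le1/h$, and for $\Lambda\le|\nu|<2\Lambda$, take $\phi=\phi_\nu$. If $s<1$, compute $z_\nu=\sum_{j=1}^3U(\Psi_j^\Lambda)$. If $s\ge1$, compute $z_\nu=U(\Phi_1)$.
> 4. Return $\tilde u=\hat u+\sum_\nu z_\nu\phi_\nu$.

**Remark (Origin of the Exponents).** The typical sensor spacing is $h$, but the closest pairs are at distance about $h^2$. Hölder structure below that scale has amplitude $h^{2s}$ and affects the solution quadratically, which gives $h^{4s}$. Similarly, $m^\gamma$ sensors produce pixel-sized clusters of $k$ points when $k<1/(1-\gamma)$, and by (3) each additional order gains a factor $\rho$.

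## 3. Theoretical Analysis

### 3.1 Assumptions

The parameters $d,\alpha,\beta$, and $s,B$ in the Hölder case, are fixed and known. The constants $c,C>0$ depend only on them, unless a subscript shows otherwise. We take $n$ large throughout.

In both algorithms the pilot is bounded in $C^\sigma(\mathbb T)$. Here $\sigma=s$ in the Hölder case with $s<1$, and $\sigma=1/2$ otherwise. We use two Schauder estimates (Gilbarg and Trudinger, 2001, Section 8.11) and the Calderón–Zygmund theorem (Stein, 1970).

- **(S1)** If $-\nabla\cdot(b\nabla w)=\nabla\cdot F+f$ on $\mathbb T$, then $\|\nabla w\|_{C^\sigma}\le C(\|F\|_{C^\sigma}+\|f\|_\infty)$.
- **(S2)** If $\nabla\cdot(b\nabla w)=0$ in the ball $B(x,r)$ with $r\le1/4$, then $\sup_{B(x,r/2)}|\nabla w|\le Cr^{-d/2}\|\nabla w\|_{L^2(B(x,r))}$.
- **(CZ)** For constant $b$, the operator $\Gamma$ is bounded on $L^4(\mathbb T)$.

Let $\kappa(z)=(\delta+|z|)^{-d}$. Then $\|\kappa\|_1\le C\log(1/\delta)$ and $\|\kappa\|^2\le C\delta^{-d}$.

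**Lemma 1 (Kernel Bound).** *We have $\|p\|_{C^\sigma}+\|Kp\|_\infty\le C$ and $|K(x,y)|\le C\kappa(x-y)$.*

*Proof.* The first bound follows from (S1), because $S$ does not increase Hölder norms.

Each entry of $K(x,y)$ has the form $\langle\chi_x,\Gamma\chi_y\rangle$, where $\chi_x$ is a coordinate vector times the indicator of $B(x,\delta)$ divided by its volume. Thus $|K|\le C\delta^{-d}$, which suffices when $r:=|x-y|/(4\sqrt d)<2\delta$.

Suppose $r\ge2\delta$. The balls $B(x,r)$ and $B(y,r)$ are disjoint. For $F$ supported in $B(y,r)$, (S2) at $x$ gives
$$|\langle\Gamma\chi_x,F\rangle|=|\langle\chi_x,\Gamma F\rangle|\le Cr^{-d/2}\|F\|.$$
Hence $\|\Gamma\chi_x\|_{L^2(B(y,r))}\le Cr^{-d/2}$. Applying (S2) at $y$ gives $|\Gamma\chi_x|\le Cr^{-d}$ on $B(y,\delta)$. ∎

**Lemma 2 (Smoothing Error).** *Let $F_j=e(\Gamma e)^{j-1}p$ and $\omega(F)=\sup_{|z|\le\delta}\|F(\cdot+z)-F\|$. Then*
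$$|T_j-\langle g,F_j\rangle|\le C_j\|g\|\sum_{i<j}\big(\omega(F_i)+\omega(\Gamma F_i)\big).$$

*Proof.* Put $F_j'=e(Ke)^{j-1}p$. Then $F_1'=F_1$ and
$$F'_{j+1}-F_{j+1}=eK(F_j'-F_j)+e(K-\Gamma)F_j .$$
Now use $K-\Gamma=S\Gamma(S-I)+(S-I)\Gamma$ and $\|(S-I)F\|\le\omega(F)$. ∎

**Lemma 3 (Variance Bound).** *Suppose each group has $n'$ sensors. For $I\subset\{1,\dots,j\}$, let $\Phi_{[I]}$ be $\Phi$ integrated over the variables outside $I$. Then $\mathbb EU(\Phi)=\int\Phi$ and*
$$\operatorname{Var}U(\Phi)\le\sum_{I\ne\emptyset}(n')^{-|I|}\|\Phi_{[I]}\|^2 .$$

*Proof.* Two tuples that share exactly the sensors in positions $I$ have covariance $\operatorname{Var}\Phi_{[I]}$, which vanishes for $I=\emptyset$. Such pairs form a fraction at most $(n')^{-|I|}$ of all pairs. ∎

### 3.2 Two-Phase Media Analysis

**Theorem 4 (Minimax Error for Two-Phase Media).** *There are $c,C>0$, depending only on $d,\alpha,\beta$, such that for every $\gamma\in(0,1)$ and $n=\lfloor m^\gamma\rfloor$,*
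$$c\,\rho^{1/(1-\gamma)}\le\liminf_{m\to\infty}\mathcal R_n(\mathcal B_m)\le\limsup_{m\to\infty}\mathcal R_n(\mathcal B_m)\le C\rho^{1/(1-\gamma)}.$$
*The upper bound also holds for arbitrary pixel values in $[\alpha,\beta]$.*

*Proof.* The lower bound is Proposition 10 with $k=\lfloor1/(1-\gamma)\rfloor$. For the upper bound, run Algorithm 1 with the largest integer $k<1/(1-\gamma)$. All $o(1)$ terms below are uniform in $a$.

*Polynomial approximation.* For $b=a_0$, the operator $-a_0\Gamma$ is the orthogonal projection onto gradients. On that subspace, $\Gamma e$ is symmetric with norm at most $\vartheta$. By (4), $\nabla u=(I-\Gamma e)^{-1}p$. The spectral theorem and (3) give $\|\nabla u-Q(\Gamma e)p\|\le C\rho^k$. Therefore
$$\Big|\langle u-\hat u,\phi\rangle-\sum_{j=1}^kc_j\langle g,F_j\rangle\Big|\le C\rho^k\|g\|.$$

*Smoothing.* A shift by $|z|\le\delta$ changes $e$ on a set of measure at most $C/\log m$. Hence $\|e(\cdot+z)-e\|_4=o(1)$, and $\omega(F_1)=o(1)$. By (CZ), $\|\Gamma F_j\|_4\le C_j$. Since $\Gamma$ commutes with shifts, $\omega(\Gamma F_j)\le C\omega(F_j)$. Hölder's inequality then gives $\omega(F_{j+1})\le C\omega(F_j)+o(1)$.

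By Lemma 2 and (5), the bias of $\sum_jc_jU(\Phi_j)$ is at most $(C\rho^k+o(1))\|\phi\|$. The bias is linear in $\phi$, so the vector of biases of the $z_\nu$ has Euclidean norm at most $C\rho^k+o(1)$.

*Variance.* For $\phi=\phi_\nu$ we have $\|g\|_\infty\le C$. Lemma 1 gives $|\Phi_j|\le C_k\prod_i\kappa(x_i-x_{i+1})$. Integrating out all but $l$ variables leaves a chain of $l-1$ convolution powers of $\kappa$, times a power of $\|\kappa\|_1$. By Young's inequality, its squared $L^2$ norm is at most $C_k(\log m)^{C_k}m^{l-1}$. Lemma 3 yields
$$\operatorname{Var}z_\nu\le C_k(\log m)^{C_k}\sum_{l=1}^k\frac{m^{l-1}}{n^l}\le C_k(\log m)^{C_k}m^{k(1-\gamma)-1}.$$
The exponent of $m$ is negative, so the sum over $|\nu|\le\log m$ is $o(1)$.

*High frequencies.* The remaining modes of $u-\hat u$ have norm at most $\|\nabla(u-\hat u)\|/\log m=o(1)$.

The total error is $C\rho^k+o(1)$, and $k\ge1/(1-\gamma)-1$. ∎

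Since $\mathcal R_n$ is nonincreasing in $n$, it follows that for $n\le m$ the error tends to zero if and only if $\log n/\log m\to1$. For example, $n=m/\log m$ suffices, although almost every pixel is then unobserved.

### 3.3 Hölder Media Analysis

In this subsection, $X\preceq Y$ means $X\le C(\log n)^CY$.

A union bound over cubes of side comparable to $h\log n$ shows that Algorithm 2 stops at step 1 with probability at most $Cn\exp(-c\log^dn)$. This is smaller than any negative power of $n$, and the error on that event is bounded. We therefore condition on group $0$ and assume that the algorithm continues.

A function bounded in $C^s$ that vanishes on an $r$-dense subset of the cube is $O(r^s)$. This is immediate for $s\le1$, and follows from local polynomial reproduction for $s>1$ (Wendland, 2005, Chapter 3). Hence
$$\|e\|_\infty\preceq h^s,\qquad\text{and, if }s<1,\qquad|D_{xy}|\preceq\ell(x-y)^s.\tag{7}$$

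**Lemma 5 (Bias and Variance at One Frequency Scale).** *Let $s<1$, $1\le\Lambda\le1/h$, and $\varepsilon_\Lambda=h^{4s}\Lambda^{2s}$. Then $Z=\sum_{j=1}^3U(\Psi_j^\Lambda)$ satisfies*
$$|\mathbb EZ-\langle u-\hat u,\phi\rangle|\preceq\varepsilon_\Lambda\|g\|,\qquad\operatorname{Var}Z\preceq\big(h^{2s+d}+\varepsilon_\Lambda^2\Lambda^{-d}\big)\|g\|^2.$$

*Proof.* Put $\bar g=|g|+|Kg|$, so that $\|\bar g\|\le C\|g\|$. Write $\ell_1=\ell(x-y)$ and $\ell_2=\ell(x-z)$. Lemma 1 and (7) give
$$\begin{aligned}
|\Psi_1|&\preceq h^s\,\bar g(x),\\
|\Psi_2|&\preceq(\ell_1^{2s}+h^{2s}\ell_1^s)\,\kappa(x-y)\,\big(\bar g(x)+\bar g(y)\big),\\
|\Psi_3|&\preceq h^s(\ell_1\ell_2)^s\,\kappa(x-y)\,\kappa(x-z)\,\bar g(y).
\end{aligned}\tag{8}$$
Also $\|\kappa\|_1\preceq1$ and $\kappa\le\ell^{-d}$.

*Bias.* Iterating (4) gives
$$\langle u-\hat u,\phi\rangle=\langle g,F_1+F_2+F_3\rangle+\langle g,e(\Gamma e)^3\nabla u\rangle.$$
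The last term is $\preceq h^{4s}\|g\|$. By (S1), the fields $F_i$ and $\Gamma F_i$, $i\le2$, are bounded in $C^s$. The error in Lemma 2 is thus at most $C\delta^s\|g\|=Ch^{4s}\|g\|$.

By (6), only the discarded clusters remain. On the region removed from $\Psi_2$, we have $\ell_1^{2s}+h^{2s}\ell_1^s\le2\varepsilon_\Lambda$. On the region removed from $\Psi_3$, we have $h^s(\ell_1\ell_2)^s\le\varepsilon_\Lambda$. Integrating (8) proves the bias bound.

For the variance we apply Lemma 3, with $1/n'\le Ch^d$, and sort the terms by the number of retained variables.

*One variable.* By (8) and Young's inequality, every one-variable marginal of every $\Psi_j^\Lambda$ has norm $\preceq h^s\|g\|$. These terms contribute $\preceq h^{2s+d}\|g\|^2$.

*Two variables.* Let $\lambda=(\ell^{2s}+h^{2s}\ell^s)\,\kappa\,\mathbf 1\{\ell\ge h^2\Lambda\}$. Then $\|\Psi_2^\Lambda\|\preceq\|\lambda\|\|g\|$.

On the support of $\Psi_3^\Lambda$, both $\ell_1$ and $\ell_2$ are at least $h^2\Lambda$. Hence $|\Psi_3^\Lambda|$ is $\preceq$ each of
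$$\lambda(x-y)\kappa(x-z)\bar g(y)\qquad\text{and}\qquad\kappa(x-y)\lambda(x-z)\bar g(y).$$
Integrating out $z$, $x$ or $y$ gives the respective bounds
$$\lambda(x-y)\bar g(y),\qquad(\lambda*\kappa)(y-z)\bar g(y),\qquad\lambda(x-z)(\kappa*\bar g)(x).$$
Each has norm $\preceq\|\lambda\|\|g\|$. A power of $\ell$ attains its maximum at an endpoint, so
$$h^{2d}\|\lambda\|^2\preceq h^{2d}\sup_{h^2\Lambda\le\ell\le h}\big(\ell^{4s-d}+h^{4s}\ell^{2s-d}\big)\le2h^{4s+d}+2\varepsilon_\Lambda^2\Lambda^{-d}.$$

*Three variables.* In the same way,
$$h^{3d}\|\Psi_3^\Lambda\|^2\preceq h^{3d+2s}\sup_{h^3\Lambda\le t\le h^2}t^{2s-d}\,\|g\|^2\le\big(h^{6s+d}+h^{8s}\Lambda^{2s-d}\big)\|g\|^2.$$
All these terms obey the stated bound. ∎

**Theorem 6 (Minimax Rate for Hölder Media).** *For every $s>0$, $d\ge2$ and all large $n$,*
$$c\,n^{-\min\{4s,\,s+1\}/d}\le\mathcal R_n(\mathcal H_s)\le C(\log n)^C\,n^{-\min\{4s,\,s+1\}/d}.$$

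*Proof.* The lower bound follows from Propositions 11 and 12. For the upper bound we use Algorithm 2.

Let $s<1$ and consider the block $\Lambda\le|\nu|<2\Lambda$. The bias is linear in $\phi$ on the span of this block. By Lemma 5 and (5), the vector of biases has norm $\preceq\varepsilon_\Lambda/\Lambda$. The block has at most $C\Lambda^d$ modes, so its mean squared error is
$$\preceq\varepsilon_\Lambda^2\Lambda^{-2}+\Lambda^{d-2}\big(h^{2s+d}+\varepsilon_\Lambda^2\Lambda^{-d}\big)\preceq h^{8s}\Lambda^{4s-2}+h^{2s+2}\preceq h^{8s}+h^{2s+2}.$$
Here we used $d\ge2$ and $1\le\Lambda\le1/h$.

For $s\ge1$, (4) and (7) show that $U(\Phi_1)$ has bias $\preceq h^{2s}\|g\|$ and variance $\preceq h^{2s+d}\|g\|^2$. The block error is then $\preceq h^{4s}+h^{2s+2}\preceq h^{2s+2}$.

There are $O(\log n)$ blocks. The omitted modes have $|\nu|>1/h$. By (1), they contribute at most $h\|\nabla(u-\hat u)\|\preceq h^{s+1}$ to the error. ∎

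### 3.4 Generative Sampler Analysis

From now on we work on $\Omega$. Put $u_0=G(a_0)$ and $p_0=\nabla u_0$. The function $u_0$ is smooth and positive inside $\Omega$ and vanishes on the boundary. We can therefore fix a closed cube $\Omega'\subset\Omega$ on which $\partial_1u_0\ge c$.

The continuum guidance loss of a pair $(a',u')$ vanishes exactly when $a'$ matches the readings and $u'=G(a')$. The next theorem compares such outputs with posterior samples and with regression on the coefficient.

**Theorem 7 (Comparison of Reconstruction Principles).** *Let $\mathcal A=\mathcal B_m$ with $n=\lfloor m^\gamma\rfloor$, or let $\mathcal A=\mathcal H_s$. For all large $n$, the following hold with $c$ independent of $\gamma$.*

*(a) For every prior on $\mathcal A$, a draw $a'$ from the posterior satisfies $\mathbb E\|G(a')-G(a)\|^2\le2\mathcal R_n(\mathcal A)^2$.*

*(b) There is $a\in\mathcal A$ such that, for any $n$ sensor locations, some $a'\in\mathcal A$ has the same readings and*
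$$\|G(a')-G(a)\|\ge c\ \text{ for }\mathcal B_m,\qquad\|G(a')-G(a)\|\ge ch^s\ \text{ for }\mathcal H_s.$$

*(c) There is a prior on $\mathcal A$ whose posterior mean $\bar a$ satisfies*
$$\mathbb E\|G(\bar a)-G(a)\|\ge c\ \text{ for }\mathcal B_m,\qquad\mathbb E\|G(\bar a)-G(a)\|\ge ch^{2s}\ \text{ for }\mathcal H_s.$$

*Proof.* (a) Given the data, $G(a)$ and $G(a')$ are independent with the same law. The left side is twice the Bayes risk, which is at most twice the minimax risk.

(b) For $\mathcal B_m$, take $a\equiv\alpha$. Let $a'=\alpha$ on the observed pixels and $a'=\beta$ elsewhere. Since $n/m\to0$, (1) gives $G(a')\to G(\beta)\ne G(\alpha)$, uniformly over the locations.

For $\mathcal H_s$, take $a\equiv a_0$. Split $\Omega'$ into at least $2n$ equal cubes of side comparable to $h$. In each cube with no sensor, add a rescaled copy of a fixed nonnegative smooth bump, with height $ch^s$. By (1) and (2),
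$$\int\big(G(a)-G(a')\big)\ge c'h^s-Ch^{2s}.$$

(c) Apply (2) with $b=\bar a$. The first term on its right side has conditional mean zero. Hence, for every prior,
$$\mathbb E\|G(a)-G(\bar a)\|\ge\alpha\,\mathbb E\|\nabla G(a)-\nabla G(\bar a)\|^2.\tag{9}$$
For $\mathcal H_s$, the prior of Proposition 11 makes the right side at least $ch^{2s}$.

For $\mathcal B_m$, let the pixels be independent and equally likely to be $\alpha$ or $\beta$. Then $\bar a=a_0$ outside a set of measure $o(1)$, so $\nabla G(\bar a)\to p_0$ in $L^2$. By (1),
$$\beta\|\nabla G(a)-\nabla G(\bar a)\|\ge\|\Pi((a-a_0)p_0)\|-o(1).$$
Independence gives
$$\mathbb E\|\Pi((a-a_0)p_0)\|^2=\Big(\frac{\beta-\alpha}2\Big)^2\sum_{\text{pixels }V}\|\Pi(\mathbf 1_Vp_0)\|^2 .$$
For $V\subset\Omega'$, test against $\nabla\psi$, where $\psi$ is supported in the tripled pixel, $|\nabla\psi|\le C$, and $\nabla\psi=(1,0,\dots,0)$ on $V$. This gives $\|\Pi(\mathbf 1_Vp_0)\|^2\ge c|V|$. The sum is therefore at least $c$. ∎

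## 4. Discussion

### 4.1 Comparison of Reconstruction Strategies

The table lists worst-case errors, omitting constants and logarithms.

| Output | Two-phase, $n=m^\gamma$ | Hölder |
|---|---|---|
| Arbitrary admissible pair with zero guidance loss | $\ge1$ | $\ge n^{-s/d}$ |
| Exact solve with the posterior mean coefficient | $\ge1$ | $\ge n^{-2s/d}$ |
| Posterior sample, or Algorithms 1 and 2 | $\rho^{1/(1-\gamma)}$ | $n^{-\min\{4s,s+1\}/d}$ |

For $s<1$, sampling the coefficient is polynomially better in the worst case than using its best mean-square estimate. Theorem 7(b) also shows that random placement is essential. With any fixed set of sensors, such as a regular grid, no estimator improves on the first row.

### 4.2 Impact on Guidance

FM4PDE's stochastic sampler evaluates the PDE residual at an endpoint prediction. For an exact conditional flow, this prediction is the mean $(\bar a_t,\bar u_t)$ of $(a,u)$ given the current state and the data. Taking the same conditional expectation in (2) shows that $\int(\bar u_t-G(\bar a_t))$ is at least $\alpha$ times the conditional variance of $\nabla u$. The correct endpoint prediction thus violates the PDE whenever the solution is still uncertain. This quantifies, for Darcy flow, the Jensen gap discussed by Bastek et al. (2025).

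Our estimators supply an additional guidance term, $\|u'-\tilde u\|^2$. Among pairs with $a'\in\mathcal A$ and zero guidance loss, a minimizer of this term has error at most $2\|\tilde u-G(a)\|$, because the true pair is a competitor. It therefore satisfies the PDE, matches the sensors, and attains the optimal rate.

## 5. Conclusion

We determined the minimax error of the sparse forward Darcy problem, up to constants for two-phase media and up to logarithms for Hölder media. In both cases the solution can be recovered far more accurately than the coefficient.

The results are asymptotic and worst-case, and a particular prior can be much easier. We do not show that any existing guided sampler draws from the posterior, and we report no experiments. The exact logarithmic factors, adaptation to unknown $s$, and time-dependent equations remain open.

## Appendix A. Lower Bounds for Arbitrary Estimators

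**Lemma 8 (Two Priors).** *Let $q_+,q_-$ be priors on $\mathcal A$. Let $\mathcal E$ be a set of sensor configurations for each of which the readings have the same law under both priors. Then*
$$2\mathcal R_n(\mathcal A)\ge\mathbb P(\mathcal E)\,\|\mathbb E_+G(a)-\mathbb E_-G(a)\|.$$

*Proof.* For any estimator with finite risk, $\mathbb E_+[\tilde u\mathbf 1_{\mathcal E}]=\mathbb E_-[\tilde u\mathbf 1_{\mathcal E}]$. The sensors are independent of $a$, so $\mathbb E_\pm[G(a)\mathbf 1_{\mathcal E}]=\mathbb P(\mathcal E)\mathbb E_\pm G(a)$. Subtract and apply the triangle inequality. ∎

### A.1 Two-Phase Media

Let $Y$ be the unit cube, and let $A$ be a diagonal matrix with entries in $[\alpha,\beta]$. Say that a pattern $a:Y\to\{\alpha,\beta\}$ *has tensor $A$ with defect $\eta$* if the following holds. For every $E\in\mathbb R^d$ there are $w\in H_0^1(Y)$ and a field $\xi$ orthogonal to $\nabla H^1(Y)$ such that
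$$\|a(E+\nabla w)-AE-\xi\|_{L^2(Y)}\le\eta|E|.\tag{10}$$
Testing with $\nabla w$ shows that $\|w\|_{H^1}\le C(1+\eta)|E|$. A constant pattern $a$ has tensor $aI$ with defect $0$.

The next lemma is a quantitative form of the classical lamination formula.

**Lemma 9 (Lamination).** *Let $a_1,\dots,a_M$ have tensors $A_1,\dots,A_M$ with defect $\eta$. Fix a direction $i$ and an integer $L\ge3$. Split $Y$ into $(LM)^d$ cubes, and put a rescaled copy of $a_l$ in each cube whose $i$th index is $l$ modulo $M$.*

*The resulting pattern has tensor $A$ with defect $C(\eta+L^{-1/2})$. Here $A_{ii}$ is the harmonic mean of the $(A_l)_{ii}$, and the other diagonal entries are arithmetic means.*

*Proof.* Given $E$, obtain $E^l$ by multiplying its $i$th entry by $A_{ii}/(A_l)_{ii}$. Regard $E^l$ and $A_lE^l$ as step functions of $x_i$ with period $1/L$.

The field $E^l-E$ has mean zero and points in direction $i$. It therefore equals $\nabla w_0$ for a function $w_0(x_i)$ with $|w_0|\le C|E|/L$.

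The field $A_lE^l-AE$ has mean zero and vanishing $i$th entry. It therefore equals the row divergence of the skew matrix $W$ with
$$W_{ji}=-W_{ij}=\int_0^{x_i}(A_lE^l-AE)_j\qquad(j\ne i)$$
and all other entries zero. Again $|W|\le C|E|/L$.

Choose $\zeta\in C_c^\infty(Y)$ with $0\le\zeta\le1$, $|\nabla\zeta|\le CL$, and $\zeta=1$ on $Y'=[1/L,1-1/L]^d$. On each small cube $V\subset Y'$, let $(w_V,\xi_V)$ be the rescaled pair from (10) for $(a_l,E^l)$, extended by zero. Set
$$w=\zeta w_0+\sum_Vw_V,\qquad\xi=\operatorname{div}(\zeta W)+\sum_V\xi_V .$$
Skew-symmetry shows that $\xi$ is orthogonal to $\nabla H^1(Y)$.

On $V\subset Y'$, the residual in (10) is $a_l(E^l+\nabla w_V)-A_lE^l-\xi_V$. Its norm over $Y'$ is at most $C\eta|E|$. Outside $Y'$ the residual is at most $C|E|$ pointwise, on a set of volume at most $2d/L$. ∎

**Proposition 10 (Lower Bound for Two-Phase Media).** *If $k\ge1$, $\gamma<k/(k+1)$ and $n=\lfloor m^\gamma\rfloor$, then $\liminf_m\mathcal R_n(\mathcal B_m)\ge c\rho^k$, with $c$ independent of $k$ and $\gamma$.*

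*Proof.* *Matching moments.* Let $\mu_\pm$ be the law of $\theta=(1+\cos t)/2$, where $t$ has density $(1\pm\cos((k+1)t))/\pi$ on $[0,\pi]$. These laws have equal moments through order $k$. By (3),
$$H(\theta):=\Big(\frac\theta\beta+\frac{1-\theta}\alpha\Big)^{-1}=\sqrt{\alpha\beta}\Big(1+2\sum_{j\ge1}\rho^j\cos jt\Big).$$
Consequently,
$$\int H\,d\mu_\pm=\sqrt{\alpha\beta}\,(1\pm\rho^{k+1}).\tag{11}$$

*A random cell.* Draw $\theta_1,\dots,\theta_M$ independently from $\mu_\pm$. Given these, form an $M\times M$ array with independent entries. An entry of row $l$ equals $\beta$ with probability $\theta_l$, and $\alpha$ otherwise. The joint law of any $k$ entries involves only moments through order $k$, so it is the same for both signs.

Apply Lemma 9 to the entries of each row in direction $1$, and then to the $M$ resulting patterns in direction $2$. This gives a pattern with $(LM)^2$ pixels per side, each pixel copying a fixed entry of the array. It has a random tensor $A^{\rm cell}$ with defect $CL^{-1/2}$.

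Let $\hat\theta_l$ be the fraction of entries equal to $\beta$ in row $l$. Then $A^{\rm cell}_{11}=M^{-1}\sum_lH(\hat\theta_l)$. The other diagonal entries are harmonic or arithmetic means of the numbers $\alpha+(\beta-\alpha)\hat\theta_l$. By the law of large numbers, $A^{\rm cell}$ converges in mean square as $M\to\infty$ to a deterministic diagonal matrix $A^\pm$, with $A^\pm_{11}$ given by (11).

*The priors.* Fix $M$ and $L$. Tile $\Omega$ with independent cells of side $r=(LM)^2m^{-1/d}$, and put $a=\alpha$ on the leftover strip. Let $\mathcal E$ be the event that no cell contains more than $k$ sensors. On $\mathcal E$, the readings have the same law for both signs. Moreover,
$$\mathbb P(\mathcal E^c)\le r^{-d}(nr^d)^{k+1}\le C_{k,L,M}\,m^{\gamma(k+1)-k}\to0 .$$

*The solutions.* For $A=A^\pm$, let $u_A\in H_0^1(\Omega)$ solve $-\nabla\cdot(A\nabla u_A)=1$. Let $E(x)$ be the mean of $\nabla u_A$ on each cell, and zero on the strip. Then $\|E-\nabla u_A\|\to0$ as $m\to\infty$.

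Patch together the rescaled pairs from (10) for these vectors. We obtain $w\in H_0^1(\Omega)$ with $\|w\|\le Cr$, and a field $\xi$ orthogonal to $\nabla H^1_0(\Omega)$. Put $Z=a\nabla(u_A+w)-A\nabla u_A-\xi$. Then
$$Z=\big[a(E+\nabla w)-A^{\rm cell}E-\xi\big]+(A^{\rm cell}-A)E+(aI-A)(\nabla u_A-E).$$
For every $\psi\in H^1_0(\Omega)$,
$$\int a\nabla\big(u_A+w-G(a)\big)\cdot\nabla\psi=\int Z\cdot\nabla\psi .$$
The energy estimate and Poincaré's inequality give
$$\limsup_{m\to\infty}\mathbb E_\pm\|G(a)-u_{A^\pm}\|\le CL^{-1/2}+C\big(\mathbb E_\pm|A^{\rm cell}-A^\pm|^2\big)^{1/2}.$$
Apply Lemma 8, let $m\to\infty$, and then let $L,M\to\infty$. This yields
$$2\liminf_m\mathcal R_n(\mathcal B_m)\ge\|u_{A^+}-u_{A^-}\|.$$

*Separation.* We have $\langle u_A,\phi_\nu\rangle=\langle1,\phi_\nu\rangle/(\pi^2\sum_iA_{ii}\nu_i^2)$. The modes $(1,\dots,1)$ and $(3,1,\dots,1)$ thus determine $\operatorname{tr}A$ and $\operatorname{tr}A+8A_{11}$ through Lipschitz functions. Hence
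$$\|u_{A^+}-u_{A^-}\|\ge c|A^+_{11}-A^-_{11}|=2c\sqrt{\alpha\beta}\,\rho^{k+1}.\qquad∎$$

### A.2 Hölder Media

A sum of disjointly supported rescaled smooth bumps, of width $r$ and height $\tau$, has $C^s$ norm at most $C\tau r^{-s}$. The priors below therefore lie in $\mathcal H_s$ when $\tau$ is a small enough constant times $r^s$.

**Proposition 11 (Unobserved Cells).** *There is a prior on $\mathcal H_s$ under which every estimator satisfies $\mathbb E\|\tilde u-G(a)\|\ge ch^{s+1}$. Every $H^1_0$-valued estimator also satisfies $\mathbb E\|\nabla(\tilde u-G(a))\|\ge ch^s$.*

*Proof.* Split $\Omega'$ into at least $2n$ equal cubes, with centers $x_j$ and side $r$ comparable to $h$. Let $\chi$ be a nonzero smooth radial bump supported in $B(0,1/4)$, and put $\chi_j=\chi((\cdot-x_j)/r)$. With independent uniform signs $\epsilon_j$ and $\tau=cr^s$, set
$$a=a_0+e,\qquad e=\tau r\sum_j\epsilon_j\,\partial_1\chi_j .$$
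Let $\Theta=\sum\epsilon_j\chi_j$, summed over the cubes with no sensor. These are at least half of the cubes. We have $\|\nabla\Theta\|\le C/r$ and $\|\Delta\Theta\|\le C/r^2$.

With $u=G(a)$, the equations give
$$a_0\langle u-u_0,\Delta\Theta\rangle=\int e\,\nabla u\cdot\nabla\Theta=\int e\,p_0\cdot\nabla\Theta+O(\tau^2/r),$$
where the last step uses (1). Since $\int\partial_1\chi\,\partial_i\chi=0$ for $i\ne1$, each empty cube contributes
$$\tau r^{d-1}\big(\partial_1u_0(x_j)\|\partial_1\chi\|^2+O(r)\big)$$
to the last integral. Thus $\langle u-u_0,\Delta\Theta\rangle\ge c\tau/r$.

The signs in $\Theta$ have mean zero given the data, so $\mathbb E\langle\tilde u-u_0,\Delta\Theta\rangle=0$. Hence $\mathbb E\langle u-\tilde u,\Delta\Theta\rangle\ge c\tau/r$. The Cauchy–Schwarz inequality gives the first claim. Integrating by parts before applying it gives the second. ∎

**Proposition 12 (Unobserved Orientation).** *We have $\mathcal R_n(\mathcal H_s)\ge ch^{4s}$.*

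*Proof.* Split $\Omega'$ into equal cubes with centers $x_j$ and side $r$ comparable to $h^2$, where $n^2r^d\le1$. With probability at least $1/2$, no cube contains two sensors.

Put $p_j=p_0(x_j)$. Under $q_+$, let $v_j=p_j/|p_j|$. Under $q_-$, let $v_j$ be a unit vector perpendicular to $p_j$. Let $t_j$ be independent uniform phases and $N$ a large constant. With $\chi_j$ as above and $\tau=c_Nr^s$, set
$$a=a_0+e,\qquad e=\sum_je_j,\qquad e_j=\tau\chi_j\cos\big(Nv_j\cdot x/r+t_j\big).$$
A single reading in a cube has the same law for either choice of $v_j$, so Lemma 8 applies.

The equations and (1) give $\nabla(G(a)-u_0)=-a_0^{-1}\Pi(ep_0)+O(\tau^2)$ in $L^2$. Insert this in (2). Since the $e_j$ are independent with mean zero,
$$\mathbb E_\pm\int G(a)=\int u_0+\frac1{a_0}\sum_j\mathbb E_\pm\|\Pi(e_jp_0)\|^2+O(\tau^3).\tag{12}$$

Let $\psi_j=(\tau r/N)\chi_j\sin(Nv_j\cdot x/r+t_j)$. Then $\nabla\psi_j=e_jv_j+O(\tau/N)$ on the $j$th cube. We compare $e_jp_0$ with two fields supported in that cube:

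- under $q_+$, the gradient $|p_j|\nabla\psi_j$;
- under $q_-$, the divergence-free field $(v_j\cdot\nabla\psi_j)p_j-(p_j\cdot\nabla\psi_j)v_j$.

In each case the pointwise difference is at most $C\tau(N^{-1}+r)$. With $\eta=C\tau^2r^d(N^{-1}+r)^2$, it follows that
$$\mathbb E_+\|\Pi(e_jp_0)\|^2\ge\mathbb E_+\|e_jp_0\|^2-\eta,\qquad\mathbb E_-\|\Pi(e_jp_0)\|^2\le\eta .$$
Also $\mathbb E_+\|e_jp_0\|^2=\frac12\tau^2\int\chi_j^2|p_0|^2\ge c\tau^2r^d$, where $c$ and $C$ do not depend on $N$.

Fix $N$ large and then take $n$ large. The two means in (12) differ by at least $c\tau^2$, which is of order $h^{4s}$. Lemma 8 completes the proof. ∎

## References

J.-H. Bastek, W. Sun, and D. M. Kochmann. Physics-informed diffusion models. *ICLR*, 2025.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

S. Heinrich. The randomized information complexity of elliptic PDE. *Journal of Complexity*, 22, 2006.

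J. Huang, G. Yang, Z. Wang, and J. J. Park. DiffusionPDE: Generative PDE-solving under partial observation. *NeurIPS*, 2024.

A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Mathematics of Computation*, 91, 2022.

Y. Liu, X. Chang, and Q. Hu. Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290, 2026.

G. W. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

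J. Rowbottom, N. Huang, C.-B. Schönlieb, and B. Adcock. Christoffel-DPS: Optimal sensor placement in diffusion posterior sampling for arbitrary distributions. arXiv:2605.06861, 2026.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

X. Zhang and J. Zhao. Guided flow matching for forward and inverse PDE problems with sparse observations: Algorithm and theory. arXiv:2605.25509, 2026.

H. Zhou, R. Zhang, Q. Wang, and H. Sun. Physical-field reconstruction from sparse observations: When are diffusion models preferable to deterministic regression? arXiv:2609.06135, 2026.
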